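# Instance-Wise Lower Bounds for Counting Linear Extensions via the Pairwise SAT Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Talvitie et al. (IJCAI 2018) found that Boolean model counters perform poorly at counting linear extensions, and left open whether the cause is the encoding, the counters, or the approach itself. We prove unconditional lower bounds, poset by poset, for their better encoding, which has a variable for each pair of elements. First, for every poset with $n$ elements and $d$ downsets, the smallest circuit in decomposable negation normal form (DNNF) for its linear extensions has size between $d/n^4$ and $O(n^2d)$, with or without auxiliary variables. Thus the classic dynamic program over downsets is an optimal DNNF compiler on every instance, up to a polynomial factor. Second, we consider hashing-based counters whose solver accesses the hash only through Gaussian elimination on the pair variables. If the number $\ell$ of linear extensions grows faster than exponentially in $n$, such counters need $\ell^{1-o(1)}$ steps with high probability under standard dense hashing, even when all other reasoning is free.

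## 1 Introduction

A convenient way to solve a counting problem is to write it as a Boolean formula and call a model counter. It is hard to predict when this will work. An experiment can show that one counter fails on one encoding, but it cannot show that a better heuristic or a few auxiliary variables would fail too.

Counting linear extensions is an instructive case. The problem is #P-hard [Brightwell and Winkler, 1991], yet Markov chains approximate it in polynomial time [Dyer et al., 1991]. The Monte Carlo scheme of Talvitie et al. [2018] handles posets with hundreds of elements. In the same study, two exact model counters and one hashing-based counter struggled with the smallest instances. The authors suggested three possible reasons: the encodings were too simple, other counters might do better, or a reduction to SAT may be the wrong tool even with a powerful solver.

In this paper, we examine these possibilities for the pairwise encoding, which was consistently the better of their two. Our main result determines the cost of compiling this encoding into decomposable negation normal form (DNNF), as search-based exact counters implicitly do. For every poset $P$ on $n$ elements, the cost equals the number $d(P)$ of downsets, up to a factor polynomial in $n$ (Theorem 1). No branching heuristic and no set of auxiliary variables improves on this.

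The closest earlier result is due to de Haan [2018], who showed that the set of all linear orders has DNNF size $2^{\Theta(n)}$. We obtain the exact base, 2, in that case, and the corresponding answer for every other poset. The theorem also shows that dynamic programming over downsets is optimal, up to a polynomial factor, among $(\max,+)$ circuits for the linear ordering problem under any precedence constraints (Corollary 1).

In addition, we bound the cost of hashing-based approximate counting (Theorem 2). Here the solver may reason about the formula without limit, but it sees the hash only through Gaussian elimination on the pair variables. With dense hashing, it then needs $\ell^{1-o(1)}$ steps on posets whose number $\ell$ of linear extensions satisfies $\ell^{1/n}\to\infty$. This is the exponent of listing the extensions one by one. The theorem also gives bounds for sparse hashing.

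Section 2 describes the encoding, the two kinds of counters, and what was known. Sections 3 and 4 prove the two theorems. Section 5 works out some examples, and Section 6 discusses what remains open.

## 2 The Problem and Existing Techniques

Let $P=([n],\prec)$ be a poset with $n\ge2$, labeled so that $x\prec y$ implies $x<y$. We write $\mathcal L(P)$ for its set of linear extensions and $\ell(P)$ for their number. A set $K\subseteq[n]$ is a *downset* if $x\prec y$ and $y\in K$ imply $x\in K$. The number of downsets is $d(P)$. Dynamic programming computes $\ell(P)$ in $d(P)\,n^{O(1)}$ time [De Loof et al., 2006]. Logarithms are to base 2.

### 2.1 The Pairwise Encoding

For each pair of elements, take a *pair variable* $v_{xy}=\neg v_{yx}$, meaning that $x$ comes before $y$. We identify a linear order with its assignment to these variables. The encoding SAT #1 of Talvitie et al. [2018] forbids cyclic triples and asserts the relations of $P$, so its models are exactly $\mathcal L(P)$.

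More generally, a *pairwise encoding* of $P$ is any formula, possibly with auxiliary variables, whose models projected to the pair variables form $\mathcal L(P)$.

### 2.2 Exact Counters

A *DNNF* is a rooted acyclic circuit whose leaves are literals or constants and whose other nodes are OR nodes and binary AND nodes. Write $\operatorname{var}(g)$ for the set of variables in the subcircuit rooted at node $g$. The two children of an AND node must have disjoint variable sets. The *size* is the number of nodes plus the number of wires.

Search-based counters such as sharpSAT [Thurley, 2006] and D4 [Lagniez and Marquis, 2017] branch on variables, split the formula into components, and reuse identical components. The trace of such a search is a DNNF, so DNNF size bounds the running time from below, up to a factor polynomial in the input size [Huang and Darwiche, 2007; Beame et al., 2013].

Replacing every literal of an auxiliary variable by *true* projects that variable away without increasing the size [Darwiche, 2001]. It therefore suffices to study circuits on the pair variables.

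If $P$ has an antichain of size $w$, fixing the other variables in de Haan's [2018] result gives a lower bound of $2^{\Omega(w)}$. This can be far below $d(P)$, which is $(1+n/w)^w$ for $w$ disjoint chains of equal length.

### 2.3 Hashing-Based Counters

A hashing-based counter [Gomes et al., 2006; Chakraborty et al., 2016] adds $m$ random parity constraints $Hv=c$ over $\mathbb F_2$. Their solutions form a *cell*. We consider hashing on the pair variables. The vector $c$ is uniform, and the entries of $H$ are independently 1 with probability $f\le1/2$. The standard choice is $f=1/2$, and Zhao et al. [2016] study smaller values. To bound the count from above, the counter lists the models in a cell and proves that there are no more.

We model a solver that combines Boolean reasoning with Gaussian elimination, in the manner of Soos et al. [2009]. The Boolean part knows the formula. The Gaussian part knows the hash and sends the Boolean part implied clauses over the pair variables. The Boolean part may send back any parity constraint on the pair variables that follows from the formula and the clauses added so far.

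Formally, let $[\rho]$ denote the set of total assignments that extend a partial assignment $\rho$ to the pair variables. Let $\operatorname{aff}$ denote the affine hull over $\mathbb F_2$. A *run* of length $T$ is a sequence $\rho_1,\dots,\rho_T$ such that the sets

$$S_0=\mathcal L(P),\qquad S_t=S_{t-1}\setminus[\rho_t]$$

end with $S_T=\emptyset$, and each step satisfies one of two conditions:

1. $\rho_t$ is a total assignment; or
2. $[\rho_t]\cap\operatorname{aff}(S_{t-1})$ contains no solution of $Hv=c$.

The first condition covers blocking a model that has been found. The second covers every clause the Gaussian part can send, because all parity constraints it has received hold on $\operatorname{aff}(S_{t-1})$. Boolean reasoning is free, including reasoning with auxiliary variables.

Counting only the clauses supplied by a theory solver is a known way to prove lower bounds [Hadarean et al., 2015]. For random CNF formulas with random parity constraints, Dudek et al. [2017] observed exponential running times empirically.

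## 3 The Cost of Compilation

**Theorem 1.** *Let $P$ be a poset on $n\ge2$ elements.*

(a) *Every DNNF on the pair variables whose models are all linear orders and include $\mathcal L(P)$ has size at least $d(P)/n^4$. The same bound therefore holds for a DNNF of any pairwise encoding of $P$.*

(b) *The set $\mathcal L(P)$ has a DNNF of size $O(n^2d(P))$ in which the children of each OR node are mutually exclusive.*

Part (b) is the usual dynamic program. Let $G_{[n]}$ be *true*, and for every other downset $K$ let

$$G_K=\bigvee_{x\text{ minimal in }[n]\setminus K}\Big(G_{K\cup\{x\}}\wedge\bigwedge_{y\notin K\cup\{x\}}v_{xy}\Big).$$

Then $G_K$ represents the linear extensions of the subposet on $[n]\setminus K$, and $G_\emptyset$ is the required circuit.

For part (a), we attach one linear extension to each downset and show that these extensions cannot share much of a circuit. The exchange property below is standard [Bova et al., 2016]. The final descent through the circuit resembles arguments for monotone arithmetic circuits [Schnorr, 1976; Gashkov and Sergeev, 2012].

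### 3.1 One Extension for Each Downset

Fix a circuit as in (a). A node $g$ is *active* for an assignment if some path from the root to $g$ consists of nodes that are true under that assignment.

**Lemma 1.** *Suppose $g$ is active for $a$. If $a'$ agrees with $a$ outside $\operatorname{var}(g)$ and makes $g$ true, then $a'$ is a model.*

*Proof.* Follow the path upwards from $g$. An OR node on it stays true. At an AND node, the child off the path contains no variable of $\operatorname{var}(g)$, so it stays true as well. ∎

For a downset $K\ne[n]$, let $\pi_K$ list the elements of $K$ in increasing order, followed by the other elements in increasing order. This is a linear extension of $P$. We say that a node is active for $K$ if it is active for $\pi_K$.

The *pivot* of $K$ is the least element $z$ outside $K$. For $x\ne z$, call $v_{xz}$ the *marker* of $x$. It is true in $\pi_K$ exactly when $x\in K$.

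**Lemma 2.** *Let $K$ and $K'$ have the same pivot $z$.*

(a) *If $g$ is active for both, then the markers of the elements of $K\setminus K'$ lie either all inside or all outside $\operatorname{var}(g)$.*

(b) *If $u\in K\setminus K'$ and $w\in K'\setminus K$, then flipping the markers of $u$ and $w$ in $\pi_K$ does not give a model.*

*Proof.* (a) Suppose $u<u'$ are in $K\setminus K'$ and exactly one of their markers is in $\operatorname{var}(g)$. By Lemma 1, we obtain a model by following either one of $\pi_K,\pi_{K'}$ inside $\operatorname{var}(g)$ and the other outside. One of these two models takes the marker of $u'$ from $\pi_K$ and the marker of $u$ from $\pi_{K'}$. It puts $u'$ before $z$ and $z$ before $u$. It also puts $u$ before $u'$, as both orders do. This is a cycle, a contradiction.

(b) The resulting assignment puts $u$ before $w$, $w$ before $z$, and $z$ before $u$. ∎

### 3.2 Charging Downsets to the Circuit

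Let $g$ be active for $K$. The *inner part* of $K$ at $g$ consists of the elements of $K$ whose markers lie in $\operatorname{var}(g)$. The rest of $K$ is the *outer part*. The *class* of $K$ at $g$ consists of all downsets for which $g$ is active and which have the same pivot, the same inner size, and the same outer size as $K$.

**Lemma 3.** *The members of a class all have the same inner part or all have the same outer part.*

*Proof.* Take two members $K,K'$. By Lemma 2(a), the set $K\setminus K'$ avoids one of the two parts of $K$. That part is then contained in the corresponding part of $K'$. The sizes agree, so the two parts are equal. Thus any two members share their inner part or their outer part.

Now suppose two members have different inner parts. They share their outer part. Every other member differs in its inner part from at least one of the two, so it has that outer part too. ∎

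Call $g$ *rigid* for $K$ if the members of the class of $K$ at $g$ all have the same inner part. An active leaf is always rigid, since it contains at most one marker and the inner size is fixed.

*Proof of Theorem 1(a).* We give each downset $K\ne[n]$ a record that determines it. Each record includes the pivot and some sizes from $\{0,\dots,n-1\}$.

Suppose first that the root is rigid for $K$. Record the pivot and the inner and outer sizes at the root. Two distinct downsets $K,K'$ with this record would have the same size and the same inner part. There would then be $u\in K\setminus K'$ and $w\in K'\setminus K$ whose markers do not occur in the circuit. Flipping them gives a model, contrary to Lemma 2(b). This case therefore accounts for at most $n^3$ downsets.

Otherwise, start at the root. As long as the current node has a child that is true under $\pi_K$ and not rigid for $K$, move to such a child. We stop at an active node $g$ that is not rigid, although all its true children are. This node is not a leaf. By Lemma 3, the class of $K$ at $g$ determines its outer part there.

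If $g$ is an AND node with children $h,h'$, then $K$ is the disjoint union of its outer part at $g$, its inner part at $h$, and its inner part at $h'$. Record $g$, the pivot, and these three sizes. The record determines the classes of $K$ at $g$, $h$, and $h'$. These classes determine the three parts, and hence $K$.

If $g$ is an OR node, choose a true child $h$. Split $K$ into its outer part at $g$, its inner part at $h$, and the remainder. Record the wire from $g$ to $h$, the pivot, and the three sizes. As before, the record determines the first two parts. Two distinct downsets $K,K'$ with the same record would thus give $u\in K\setminus K'$ and $w\in K'\setminus K$ with markers in $\operatorname{var}(g)\setminus\operatorname{var}(h)$. Flipping these markers in $\pi_K$ leaves $h$ true, and so leaves $g$ true. By Lemma 1 the result is a model, again contrary to Lemma 2(b).

Each AND node and each wire appears in at most $n^4$ records. A circuit of size $s$ has at least one leaf, so

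$$d(P)\le1+n^3+n^4(s-1)\le n^4s.\qquad∎$$

### 3.3 Dynamic Programs for Ordering

The *linear ordering problem* under precedence constraints $P$ asks for

$$F_P(w)=\max_{\pi\in\mathcal L(P)}\ \sum_{x\text{ before }y\text{ in }\pi}w_{xy}.$$

With no constraints, it includes maximum acyclic subgraph and Kemeny rank aggregation. A standard model of dynamic programming is a circuit of binary $\max$ and $+$ gates whose inputs are the weights and real constants [Jerrum and Snir, 1982].

**Corollary 1.** *The smallest $(\max,+)$ circuit that computes $F_P$ for all real weights has size $\Omega(d(P)/n^4)$ and $O(n^2d(P))$.*

*Proof.* The recurrence for $G_K$ gives the upper bound.

For the lower bound, delete gates that do not feed the output, and expand the circuit into a maximum of terms $\alpha\cdot w+\gamma$. Each $\alpha$ is a nonnegative integer vector. Replacing $w$ by $tw$ and letting $t\to\infty$ shows that $\max_\alpha\alpha\cdot w=F_P(w)$ for all $w$. Hence the vectors $\alpha$ have the same convex hull as the 0/1 incidence vectors of the linear extensions. The only integer points of a 0/1 polytope are its vertices, so the two sets of vectors coincide.

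Now replace $\max$ by OR, $+$ by AND, $w_{xy}$ by $v_{xy}$, and constants by *true*. If both children of an AND node contained the pair $\{x,y\}$, some term would have $\alpha_{xy}+\alpha_{yx}\ge2$, which is impossible. We thus obtain a DNNF for $\mathcal L(P)$, and Theorem 1 applies. ∎

## 4 The Cost of Hashing

**Theorem 2.** *Let $P$ be a poset on $n\ge2$ elements, let $m\ge1$, and let $0<f\le1/2$. Let $H$ be an $m\times\binom n2$ matrix whose entries are independently 1 with probability $f$. With probability at least $1-2mn^33^{-n}$, for every $c$, every run in the sense of Section 2.3 has length at least*

$$\frac{\ell(P)}{2n^3\beta^n},\qquad\text{where }\ \beta=\frac{2m}{n}+\frac{11}{f}.$$

The proof has two parts. We first control the parity constraints that the solver can deduce during a long initial phase. We then show that each step of that phase removes few linear extensions.

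For a poset $Q$ on $[n]$, write $[Q]$ for the set of assignments that respect all relations of $Q$. The variables of the incomparable pairs are free in $[Q]$.

### 4.1 A Robust Core

Call two linear extensions *twins for* $\{x,y\}$ if they differ only in $v_{xy}$. For a fixed pair $\{x,y\}$, the pairs of twins are disjoint.

The next lemma uses the geometry of the order polytope [Stanley, 1986], as in the conductance bound of Karzanov and Khachiyan [1991]. We need Brunn's theorem: the $(n-1)$-th root of the volume of parallel hyperplane sections of a convex body in $\mathbb R^n$ is concave on its support.

**Lemma 4.** *If $x,y$ are incomparable in $Q$ and have $E$ pairs of twins in $\mathcal L(Q)$, then one of their two relative orders occurs in at most $nE$ linear extensions.*

*Proof.* Consider the polytope of points $p\in[0,1]^n$ with $p_a\le p_b$ whenever $a$ precedes $b$ in $Q$. Let $\phi(t)$ be the volume of its section $p_y=p_x+t$, measured in the coordinates other than $p_y$.

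Each linear extension corresponds to a simplex of volume $1/n!$. So $n!\int_0^1\phi$ and $n!\int_{-1}^0\phi$ count the extensions with the two relative orders. The section at $t=0$ consists of one simplex for each extension with $x$ immediately before $y$, so $\phi(0)=E/(n-1)!$.

By Brunn's theorem, $\phi\le\phi(0)$ on at least one of $[0,1]$ and $[-1,0]$. The corresponding count is at most $n!\,\phi(0)=nE$. ∎

Put $\theta=\ell(P)/n^3$.

**Lemma 5.** *There is an extension $P^*$ of $P$ such that $\ell(P^*)\ge\ell(P)/2$, and every set obtained from $\mathcal L(P^*)$ by removing fewer than $\theta$ members has affine hull $[P^*]$.*

*Proof.* Start from $P$. While the current poset has an incomparable pair with fewer than $\theta$ pairs of twins, add the more frequent order of that pair and take the transitive closure. By Lemma 4, each round loses fewer than $n\theta$ extensions. There are at most $\binom n2$ rounds, so at least $\ell(P)/2\ge\theta$ extensions remain.

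In the final poset $P^*$, every incomparable pair has at least $\theta$ disjoint pairs of twins. After fewer than $\theta$ removals, some extension survives, and so does a pair of twins for each incomparable pair. The affine hull thus contains a point of $[P^*]$ and all its free directions. ∎

### 4.2 The Progress of One Step

For a linear order $\pi$, let $\pi_j$ be its restriction to $[j]$. The *left queue* of $j$ lists the pairs $\{x,j\}$ with $x$ before $j$ in $\pi_j$, starting from the nearest $x$. The *right queue* is defined in the same way on the other side. These $2n$ queues partition the pairs.

Let

$$g=\left\lceil\frac m{2n}+\frac2f\right\rceil.$$

A *pattern* of $\pi$ is a set of exactly $2ng$ pairs that consists of an initial segment of each queue, with every segment length divisible by $g$. Call $\pi$ *good* if, for each of its patterns, the corresponding columns of $H$ have rank $m$.

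**Lemma 6.** *A fixed linear order fails to be good with probability at most $m3^{-n}$.*

*Proof.* A pattern is specified by $2n$ nonnegative integers with sum $2n$. There are therefore at most $2^{4n}$ patterns.

Fix a pattern and put $D=2ng\ge m+4n/f$. We bound the rank by the argument of Odlyzko [1988]. In an $i$-dimensional subspace of $\mathbb F_2^D$, some $i$ coordinates determine the others. A random row therefore lies in it with probability at most $(1-f)^{D-i}$. Exposing the rows one at a time, we see that the rank is below $m$ with probability at most

$$m(1-f)^{D-m}\le me^{-4n}.$$

The claim follows from a union bound, since $(2/e)^4<1/3$. ∎

**Lemma 7.** *Let $Q$ be a poset on $[n]$ such that the columns of $H$ indexed by its incomparable pairs have rank less than $m$. Then at most $\beta^n$ linear extensions of $Q$ are good.*

*Proof.* Build a random linear extension of $Q$ by inserting $1,2,\dots,n$ in turn. Put each element in a uniformly random slot that lies after all its predecessors and before all its successors among the elements already inserted. By transitivity, these slots form a nonempty interval.

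Let $b_j(\pi)$ be the number of admissible slots for $j$ when the outcome is $\pi$. As in Knuth's [1975] estimator, summing the probabilities of the outcomes gives

$$\sum_{\pi\in\mathcal L(Q)}\ \prod_{j=1}^n\frac1{b_j(\pi)}=1.\tag{1}$$

The $b_j(\pi)-1$ elements between the admissible slots are incomparable with $j$. Their pairs with $j$ form initial segments of the two queues of $j$.

Suppose $\sum_j(b_j(\pi)-1)\ge4ng$. Rounding each of the $2n$ segment lengths down to a multiple of $g$ leaves at least $2ng$ pairs. Some pattern of $\pi$ then consists entirely of incomparable pairs of $Q$, so $\pi$ is not good.

For a good $\pi$, the inequality of arithmetic and geometric means therefore gives $\prod_jb_j(\pi)\le(1+4g)^n$. Since $f\le1/2$,

$$1+4g\le5+\frac{2m}n+\frac8f\le\beta.$$

Each good $\pi$ thus contributes at least $\beta^{-n}$ to (1). ∎

*Proof of Theorem 2.* By Lemma 6 and Markov's inequality, with probability at least $1-2mn^33^{-n}$, fewer than $\theta/2$ members of $\mathcal L(P)$ fail to be good. Assume this event, and fix any $c$ and any run.

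Consider the steps up to and including the first one after which at least $\theta$ members of $\mathcal L(P^*)$ have been removed. Before each such step $t$, Lemma 5 gives $[P^*]\subseteq\operatorname{aff}(S_{t-1})$.

Suppose step $t$ removes some member of $\mathcal L(P^*)$. Then the relations of $P^*$ and $\rho_t$ generate a poset $Q$, and all members of $\mathcal L(P^*)$ removed in this step lie in $\mathcal L(Q)$.

We check that Lemma 7 applies to $Q$. If $\rho_t$ is total, then $Q$ has no incomparable pairs and the rank is zero. Otherwise,

$$[Q]\subseteq[\rho_t]\cap\operatorname{aff}(S_{t-1})$$

contains no solution of $Hv=c$. The columns of the free variables of $[Q]$ must then have rank less than $m$.

Each of these steps therefore removes at most $\beta^n$ good members of $\mathcal L(P^*)$. Together they remove more than $\theta/2$ good members. Hence there are at least $\theta/(2\beta^n)$ steps. ∎

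## 5 Consequences

**Exact counting.** Theorem 1 shows that compilers of the pairwise encoding cannot use the structure that makes many posets easy.

- For the empty order, the smallest DNNF has size $2^n$ up to a polynomial factor, although the count is simply $n!$.
- For $w$ disjoint chains of equal length, the size is at least $(1+n/w)^w/n^4$, although the count is a multinomial coefficient.
- For the zigzag poset, $d(P)$ is a Fibonacci number, so the size is exponential. Its cover graph is a path, and Atkinson's [1990] algorithm needs only $O(n^2)$ arithmetic operations.

In particular, splitting the formula into components cannot reproduce the savings that Kangas et al. [2016] obtain by splitting the poset into components.

**Dense hashing.** Put $a=(\log\ell(P))/n$ and $m=\lceil\log\ell(P)\rceil+n$. A cell with $m$ constraints contains no model, except with probability at most $2^{-n}$. A counter that looks for the first small cell in a nested sequence therefore exhausts a cell with at most $m$ constraints. A run for a prefix of the constraints is also a run for all $m$ of them, so Theorem 2 covers this adaptive choice. For $f=1/2$, it gives, with high probability, at least

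$$\frac{\ell(P)}{2n^3(2a+25)^n}$$

steps. This is $\ell(P)^{1-o(1)}$ whenever $a\to\infty$. The exponent is optimal, because removing the extensions one at a time is a run.

For example, every bipartite poset has $\ell(P)\ge n!/2^n$. This includes the bipartite benchmark classes of Talvitie et al. [2018]. On these posets, runs have length $n^{n-o(n)}$, whereas dynamic programming finds the exact count in $2^nn^{O(1)}$ time.

**Sparse hashing.** On the same posets, Theorem 2 gives at least $3^n$ steps with high probability whenever $200/n\le f\le1/2$ and $n$ is large. Here $m=\Theta(n\log n)$. Up to a constant factor, this range thus reaches the density $(\log m)/m$ that Zhao et al. [2016] showed to be necessary for worst-case guarantees with such matrices.

## 6 Discussion

For the pairwise encoding and the two kinds of counters studied here, the obstacle lies in the reduction itself. Search-based exact counters cannot improve on dynamic programming over downsets by more than a polynomial factor on any poset. Hashing with Gaussian elimination comes close to enumeration when there are many linear extensions. Specialized algorithms escape both limits: approximation takes polynomial time, and Tandon [2026] recently gave a subexponential exact algorithm.

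Our results do not settle the question of Talvitie et al. [2018] for every encoding or every solver. Theorem 1 allows arbitrary auxiliary variables, but the pair variables must remain in the compiled formula. It also does not cover counters that identify components up to a renaming of variables. We do not know whether $d(P)$ governs the cost of the positional encoding SAT #2 on every poset.

Theorem 2 is vacuous when $\ell(P)^{1/n}$ is a small constant. Its solver model also excludes new variables that stand for parities. It therefore does not cover solvers that cut long parity constraints into short ones, as some versions of CryptoMiniSat do, or that learn disjunctions of parities [Beame and Sun, 2026]. Whether these techniques can reduce the exponent of $\ell(P)$ remains open.
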